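# HOW MANY CUTS, AND WHICH? SIZE AND ACCURACY OF UNLIFTED BOUNDS FOR STANDARD QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The doubly nonnegative relaxation of a standard quadratic optimization problem in $n$ variables can be tightened by valid cuts. We study how large a system of cuts must be to guarantee relative error $\varepsilon$ on all instances, when the system does not depend on the objective and uses no auxiliary variables.

For every fixed $0<\varepsilon<1$ the least size is $\exp(n^{2-o(1)})$. This holds both for linear cuts and for arbitrary linear matrix inequalities, whose size is their total order. By comparison, the smallest entry of the objective matrix already has error at most $1$. The least size is $\exp(\Theta(n^2))$ for $\varepsilon<1/8$, and with linear cuts for $\varepsilon<1/2$, while it is $\exp(o(n^2))$ for $\varepsilon\ge 7/8$.

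We also show that the cuts of all triangle-free graphs together have worst-case error at most $9/16$, and that this error tends to $9/16$. Finally, every system of the above kind with size at most $\exp(n^{2-\delta})$ leaves Schrijver's bound on the clique number polynomially large on some triangle-free graph.

**Key Words:** standard quadratic optimization, copositive cuts, Semidefinite Programming, maximum clique, Ruzsa–Szemerédi graphs.

## 1 Introduction

For a symmetric $n\times n$ matrix $Q$, the standard quadratic optimization problem (StQP) asks for
$$\ell_Q=\min\{x^\top Qx: x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n_+ : x_1+\dots+x_n=1\}. \tag{1}$$

Bomze, Locatelli and Tardella [9] compared many efficiently computable lower bounds for (1), starting from the smallest entry $\ell^0_Q$ of $Q$. Their strongest bound adds to the doubly nonnegative relaxation one copositive cut, obtained from a triangle-free graph. In Section 6.2 of their paper they ask how many copositive cuts, and which ones, are needed for a good bound. Further families of cuts were developed in [5, 8, 11].

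We answer this question for the worst-case relative error, and we also allow semidefinite cuts. The cuts may depend on $n$ but not on $Q$. Some such restriction is necessary, since the single cut $Q-\ell_QE$, with $E$ the all-ones matrix, is exact for $Q$. For a separation routine, our lower bounds apply to the pool from which it draws its cuts.

The trivial bound $\ell_Q^0$ has relative error at most $1$. We prove that any fixed error $\varepsilon<1$ requires, without auxiliary variables, cuts of total size
$$\exp\big(n^2e^{-O(\sqrt{\ln n})}\big).$$
This is much larger than the number of faces of $\Delta$. It nearly matches the $\exp(O(n^2))$ cuts obtained by tabulating all rounded instances. For $\varepsilon<1/8$ tabulation is optimal up to a constant in the exponent, whereas for $\varepsilon\ge7/8$ it is not. As to which cuts to use, the triangle-free cuts of [9] have worst-case error at most $9/16$, and this constant is exact in the limit.

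Lower bounds for formulations *with* auxiliary variables [10, 17, 18, 21] cannot give these results. Indeed, the linear bounds of Bomze and de Klerk [7] reach error $1/(d-1)$ with $O(n^d)$ auxiliary variables. The theorem that the copositive cone has no semidefinite lift for $n\ge5$ [6] concerns exact descriptions. The exponential lower bounds for unlifted descriptions of hyperbolicity cones in [22] tolerate only exponentially small error.

The closest earlier work that we know is that of Aubrun and Szarek [2], who bound the number of positive maps on $d\times d$ matrices needed to detect robust entanglement. They replace each matrix inequality by a polytope, at a cost exponential in its order. This handles many small matrix inequalities, but not one very large one. We treat the latter directly, by testing it on vectors of low degree, an idea related to the low-degree approximations of [18].

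The rest of this section fixes the model, and Section 2 gives the tabulation bound. Section 3 contains the general lower bound, which Section 4 applies to two families of graphs. Section 5 treats linear cuts, including infinite families, and Section 6 treats triangle-free cuts. Section 7 collects the relations between size and accuracy, and Section 8 returns to the clique number.

### 1.1 Notation and cones of matrices

Let $\mathcal M$ be the space of symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{trace}(AB)$. The cones of positive semidefinite, entrywise nonnegative and copositive matrices are $\mathcal P$, $\mathcal N$ and $\mathcal C$. We write $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. The unit vectors are $e^i$, and $e^T=\sum_{i\in T}e^i$ for an index set $T$. Transposition is denoted by $^\top$. For $P\succeq O$ we put $|v|_P=(v^\top Pv)^{1/2}$.

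### 1.2 Cut systems and their accuracy

A *cut system of size $r$* is a linear map $L$ from $\mathcal M$ to the symmetric $r\times r$ matrices such that $L(xx^\top)\succeq O$ for all $x\in\mathbb R^n_+$. It defines the bound
$$\ell^L_Q=\min\{Q\bullet X: E\bullet X=1,\ X\in\mathcal P\cap\mathcal N,\ L(X)\succeq O\}\le\ell_Q. \tag{2}$$
Several cuts are combined block-diagonally, and constant terms are absorbed using $E\bullet X=1$. Thus (2) covers valid linear, second-order cone and semidefinite constraints on $X$.

If $L$ is diagonal, it consists of $r$ *linear cuts* $C_j\bullet X\ge0$ with $C_j\in\mathcal C$. In that case (2) is the bound $\ell_Q^{\mathcal D}$ of [9].

Let $u_Q$ be the maximum of $x^\top Qx$ over $\Delta$. As in [7], we measure errors relative to the range of the objective:
$$\operatorname{err}(L)=\sup\Big\{\frac{\ell_Q-\ell_Q^L}{u_Q-\ell_Q}: Q\in\mathcal M,\ u_Q>\ell_Q\Big\}.$$
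The ratio is unchanged by positive scaling of $Q$ and by adding multiples of $E$. So it suffices to consider *normalized* matrices, for which $\ell_Q=0$ and $u_Q=1$. These are copositive and satisfy $0\le q_{ii}\le1$ and $q_{ij}\ge-1$. In particular, $\ell^0_Q$ has error at most $1$.

We denote by $r(n,\varepsilon)$ the least size of a cut system with $\operatorname{err}(L)\le\varepsilon$, and by $m(n,\varepsilon)$ the least number of linear cuts with this property. Clearly $r(n,\varepsilon)\le m(n,\varepsilon)$.

### 1.3 Motzkin–Straus instances and cuts

Let $\mathcal G$ be a graph with adjacency matrix $A_{\mathcal G}$ and clique number $\omega(\mathcal G)$, and put $Q_{\mathcal G}=E-A_{\mathcal G}$. Then $u_{Q_{\mathcal G}}=1$, and by [20]
$$\ell_{Q_{\mathcal G}}=1/\omega(\mathcal G). \tag{3}$$
Hence $A_{\mathcal G}\bullet X\le(1-1/\omega(\mathcal G))\,E\bullet X$ is a linear cut. For a triangle-free graph $\mathcal H$ we obtain the *triangle-free cut* $E-2A_{\mathcal H}$.

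## 2 Bounds by tabulation

The following lemma is classical in substance; see [16] and [9, Section 7.3].

**Lemma 1.** *(a) If $Q$ has unit diagonal, then (1) has a minimizer whose support contains no pair $i\ne j$ with $q_{ij}\ge1$.*

*(b) If $C\in\mathcal C$, then the matrix $\tilde C$ with entries $\tilde c_{ij}=\min\{c_{ij},\sqrt{c_{ii}c_{jj}}\}$ is copositive, and $|\tilde c_{ij}|\le\sqrt{c_{ii}c_{jj}}$.*

**Proof.** If $q_{ij}\ge1$, the objective is concave in the direction $e^i-e^j$. So a minimizer of minimal support does not use both indices, which proves (a).

For (b), copositivity gives $c_{ij}\ge-\sqrt{c_{ii}c_{jj}}$, and hence the bound on the entries. Rows of $\tilde C$ with zero diagonal entry vanish and may be deleted. After a diagonal scaling, $C$ has unit diagonal. Then $\tilde C$ agrees with $C$ on the support of a minimizer for $\tilde C$ given by (a). □

Suppose that $C\in\mathcal C$ has diagonal entries at most $1$, and that $1/\eta$ is a positive integer. Let $C^\eta$ have entries $\min\{1,\eta\lceil c_{ij}/\eta\rceil\}$. Then
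$$\tilde C\le C^\eta\le C+\eta E, \tag{4}$$
so $C^\eta$ is copositive and has entries in $\eta\mathbb Z\cap[-1,1]$.

**Proposition 1.** *For every $\varepsilon>0$ we have $m(n,\varepsilon)\le(2\lceil1/\varepsilon\rceil+1)^{n(n+1)/2}$.*

**Proof.** Put $\eta=1/\lceil1/\varepsilon\rceil$ and use all copositive matrices with entries in $\eta\mathbb Z\cap[-1,1]$. For normalized $Q$ and feasible $X$, (4) gives $Q\bullet X\ge Q^\eta\bullet X-\eta\ge-\varepsilon$. □

## 3 Bounds from semidefinite cuts

We start from a completely positive matrix that is an average of $k$-cliques. We then delete or double its entries at random, without changing the mean. We shall show that only a very large cut system can exclude all the resulting matrices, even though their graphs may have no large cliques.

### 3.1 Clique templates

A *clique template* of order $k\ge2$ with parameters $\mu,w>0$ consists of the following data.

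**(T1)** A random $k$-element subset $T$ of $\{1,\dots,n\}$, on a finite probability space. Each outcome carries a label $b(T)$ from a finite set $\mathcal B$ of *blocks*, and a partition of $T$ into *atoms*. A pair of elements of $T$ from different atoms is a *link*. The atoms and links of $T$ are its *pieces*. If a pair $f$ is a link of one outcome, then it is a link of every outcome containing it, and all these outcomes have the same label $b(f)$.

**(T2)** Independent random variables $\sigma=(\sigma_b)_{b\in\mathcal B}$ with finite ranges, independent of $T$. Each link $f$ has a sign $\chi_f\in\{-1,1\}$ depending only on $\sigma_{b(f)}$. The signs have mean zero and are pairwise uncorrelated.

We write $\mathbb E_T$ for the average over $T$, $\mathbb E$ for the average over $\sigma$, and $\mathbb E_b$ for the average over $\sigma_b$ alone. Put $Y=\mathbb E_T[e^T(e^T)^\top]$. Two conditions are required.

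**(T3)** Each link $f$ is contained in $T$ with probability at most $\mu$. The same holds after conditioning on any event of positive probability of the form "$b(T)=b$ and $\pi$ is a piece of $T$", where $\pi\neq f$.

**(T4)** For each block $b$, the sum of $Y_{ij}^2/(Y_{ii}Y_{jj})$ over the links $\{i,j\}$ with label $b$ is at most $w$.

Let $\mathcal G(\sigma)$ be the graph whose edges are the pairs lying inside an atom and the links with $\chi_f=-1$.

For an atom $a$, put $Z_a=e^a(e^a)^\top$ and $\xi_a=1$. For a link $f=\{i,j\}$, put $Z_f=e^i(e^j)^\top+e^j(e^i)^\top$ and $\xi_f=1-\chi_f$. Below, $\sum_\pi$ always runs over the pieces of $T$. Thus $e^T(e^T)^\top=\sum_\pi Z_\pi$. Define
$$Y(\sigma)=\mathbb E_T\sum_\pi\xi_\pi Z_\pi .$$
This matrix is nonnegative, and its off-diagonal support is $\mathcal G(\sigma)$. It has the same diagonal part $D$ as $Y$, and $\operatorname{trace}D=k$.

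### 3.2 Testing on vectors of low degree

Fix a template and a cut system $L$. Put
$$C_\pi=L(Z_\pi),\qquad P_i=L(e^i(e^i)^\top)\succeq O,\qquad R=L(Y+2kD).$$
For an atom we have $C_a\succeq O$. For a link $f=\{i,j\}$, validity of $L$ on vectors supported on $f$ gives
$$v^\top C_fv\ge-2|v|_{P_i}|v|_{P_j}\quad\text{for all }v. \tag{5}$$
Let $R_a=C_a$ and $R_f=C_f+2(P_i+P_j)$. Since $C_f+P_i+P_j\succeq O$ and $L(Y)\succeq O$, we have
$$-R_\pi\preceq C_\pi\preceq R_\pi,\qquad \mathbb E_T\sum_\pi R_\pi\preceq R,\qquad 2k\sum_iY_{ii}P_i\preceq R. \tag{6}$$

For a vector-valued function $\psi$ of $\sigma$ and a matrix $P\succeq O$, put $\|\psi\|_P^2=\mathbb E|\psi|_P^2$. We use the orthogonal decomposition [12]
$$\psi=\sum_{S\subseteq\mathcal B}\psi^S,\qquad \psi^S=\prod_{b\in S}(1-\mathbb E_b)\prod_{b\notin S}\mathbb E_b\,\psi .$$
The component $\psi^S$ depends only on the blocks in $S$, and $\mathbb E_b\psi^S=0$ for $b\in S$. Also $\|\psi\|_P^2=\sum_S\|\psi^S\|_P^2$. We say that $\psi$ has *degree at most $d$* if $\psi^S=0$ whenever $|S|>d$.

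**Lemma 2.** *If $k\sqrt\mu\le1$ and $\psi$ has degree at most $d$, then*
$$\mathbb E\big[\psi^\top L(Y(\sigma))\psi\big]\ge-\big(3k\sqrt\mu+\sqrt{dw}\big)\|\psi\|_R^2 .$$

**Proof.** For a piece $\pi$ of an outcome with label $b$, put $\phi_{b,\pi}=\mathbb E_b[\xi_\pi\psi]$. We compare the left-hand side with
$$\Phi=\mathbb E_T\sum_\pi\mathbb E\big[\phi_{b(T),\pi}^\top C_\pi\phi_{b(T),\pi}\big].$$

*Step 1: $\Phi\ge-3k\sqrt\mu\,\|\psi\|_R^2$.* For a link $f$ let $\psi_f=\mathbb E_{b(f)}[\chi_f\psi]$. For an outcome $T$ with label $b$ let
$$\psi_T=\mathbb E_b\psi-\sum_{f\text{ link of }T}\psi_f .$$
For every piece $\pi$ of $T$ we have $\psi_T=\phi_{b,\pi}-\rho_{T,\pi}$, where $\rho_{T,\pi}$ is the sum of $\psi_f$ over the links $f\ne\pi$ of $T$. Now $\sum_\pi C_\pi=L(e^T(e^T)^\top)\succeq O$. Evaluating this matrix at $\psi_T$ and using (6) gives
$$0\le\sum_\pi\Big(\mathbb E\big[\phi_{b,\pi}^\top C_\pi\phi_{b,\pi}\big]+2\|\phi_{b,\pi}\|_{R_\pi}\|\rho_{T,\pi}\|_{R_\pi}+\|\rho_{T,\pi}\|_{R_\pi}^2\Big). \tag{7}$$

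Since $\xi_\pi$ is a probability density bounded by $2$, Jensen's inequality gives $\|\phi_{b,\pi}\|_{R_\pi}^2\le2\|\psi\|_{R_\pi}^2$.

Next, condition on $b(T)=b$ and on $\pi$ being a piece of $T$. An outcome has at most $k^2/2$ links. By the Cauchy–Schwarz inequality and (T3), the conditional mean of $\|\rho_{T,\pi}\|^2_{R_\pi}$ is at most
$$\frac{k^2\mu}2\sum_{f:\,b(f)=b}\|\psi_f\|_{R_\pi}^2\le\frac{k^2\mu}2\|\psi\|_{R_\pi}^2 .$$
The last step is Bessel's inequality for the orthonormal functions $\chi_f$ of $\sigma_b$.

Average (7) over $T$, and apply Cauchy–Schwarz and the middle relation of (6). This yields $\Phi\ge-(2k\sqrt\mu+k^2\mu/2)\|\psi\|_R^2$, which suffices.

*Step 2: the left-hand side is at least $\Phi-\sqrt{dw}\,\|\psi\|_R^2$.* Write $\phi=\phi_{b,\pi}$. Since $\mathbb E_b\xi_\pi=1$,
$$\mathbb E[\xi_\pi\psi^\top C_\pi\psi]-\mathbb E[\phi^\top C_\pi\phi]=\mathbb E\big[\xi_\pi(\psi-\phi)^\top C_\pi(\psi-\phi)\big]. \tag{8}$$
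For an atom this is nonnegative.

For a link $\pi=f=\{i,j\}$ with label $b$, we have
$$\psi-\phi=\sum_{S\ni b}\zeta^S,\qquad \zeta^S=\psi^S-\mathbb E_b[\xi_f\psi^S].$$
Two distinct sets containing $b$ differ in some block $c\ne b$. Averaging over $\sigma_c$ annihilates their cross term in (8).

A variance is at most a second moment, so $\mathbb E[\xi_f|\zeta^S|_{P_i}^2]\le2\|\psi^S\|_{P_i}^2$, and likewise for $j$. By (5) and Cauchy–Schwarz, (8) is therefore at least $-4\sum_{S\ni b}\|\psi^S\|_{P_i}\|\psi^S\|_{P_j}$. The link $f$ occurs with probability $Y_{ij}$, so the total loss is at most
$$4\sum_{|S|\le d}\ \sum_{\text{links }\{i,j\}\text{ with label in }S}Y_{ij}\|\psi^S\|_{P_i}\|\psi^S\|_{P_j}. \tag{9}$$

Fix $S$ and put $a_i=\sqrt{Y_{ii}}\,\|\psi^S\|_{P_i}$. By Cauchy–Schwarz, (T4) and the last relation of (6), the inner sum is at most
$$\sqrt{dw}\Big(\sum_{i<j}a_i^2a_j^2\Big)^{1/2}\le\sqrt{dw/2}\sum_ia_i^2\le\frac{\sqrt{dw/2}}{2k}\|\psi^S\|_R^2 .$$
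As $k\ge2$, (9) is at most $\sqrt{dw}\,\|\psi\|_R^2$. □

### 3.3 From low degree to feasibility

**Theorem 1.** *Consider a clique template of order $k$, a cut system $L$ of size $r$, and $\gamma\in(0,1]$. Suppose that*
$$6k\sqrt\mu\le\gamma\qquad\text{and}\qquad\ln(2(r+n))\le\frac{\gamma^3}{8w}.$$
*Then, for some $\sigma$, the graph $\mathcal G=\mathcal G(\sigma)$ satisfies $\ell^L_{Q_{\mathcal G}}\le 1/k+12\gamma$.*

**Proof.** Append the block $X$ to $L(X)$. The size becomes $N=r+n$, and $L(X)\succeq O$ now implies $X\in\mathcal P$. Put $d=\lceil\ln(2N)/\gamma\rceil\le2\ln(2N)/\gamma$. Then $3k\sqrt\mu+\sqrt{dw}\le\gamma$.

By (6) we have $-2R\preceq L(Y(\sigma))\preceq2R$. We may therefore work on the range of $R$ and define there
$$W=2I-R^{-1/2}L(Y(\sigma))R^{-1/2}\succeq O .$$
Each column of $R^{-1/2}W^d$ is a sum of functions depending on at most $d$ blocks, so it has degree at most $d$. Summing Lemma 2 over these columns gives
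$$\mathbb E\operatorname{trace}W^{2d+1}\le(2+\gamma)\,\mathbb E\operatorname{trace}W^{2d}.$$

Let $\lambda$ be a uniformly chosen eigenvalue of $W$. Jensen's inequality gives $(\mathbb E\lambda^{2d})^{1+1/(2d)}\le\mathbb E\lambda^{2d+1}$. Hence $\mathbb E\operatorname{trace}W^{2d}\le N(2+\gamma)^{2d}$. By Markov's inequality, with probability at least $1/2$,
$$\lambda_{\max}(W)\le(2N)^{1/(2d)}(2+\gamma)\le2\exp(\gamma)\le2+4\gamma .$$
In that case the nonnegative matrix
$$Z=Y(\sigma)+4\gamma(Y+2kD)$$
satisfies $L(Z)\succeq O$.

The variable $E\bullet Y(\sigma)$ has mean $k^2$. By (T2) and (T3), its variance is
$$4\sum_{\text{links }\{i,j\}}Y_{ij}^2\le2\mu k^2\le\gamma^2/18 .$$
So it is at least $k^2-\gamma$ with probability at least $17/18$. Choose $\sigma$ for which both events occur. Since $E\bullet(Y+2kD)=3k^2$, we obtain $E\bullet Z\ge k^2$.

Finally, $Q_{\mathcal G}\bullet Y(\sigma)=k$ and $Q_{\mathcal G}\le E$, so $Q_{\mathcal G}\bullet Z\le k+12\gamma k^2$. Thus $Z/(E\bullet Z)$ is feasible in (2) and has value at most $1/k+12\gamma$. □

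## 4 Hard instances for all cut systems

### 4.1 Any nontrivial accuracy

We use the construction of Behrend [4] and Ruzsa and Szemerédi [23]. It packs $n^{2-o(1)}$ cliques without creating any other triangle. Related clique packings appear in communication lower bounds for clique approximation [15].

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $n,\kappa\ge3$ be integers, and let $L$ be a cut system whose size $r$ satisfies*
$$\ln(2(r+n))\le n^2\exp\big(-K\sqrt{\ln n\,\ln\kappa}\big).$$
*Then there is a triangle-free graph $\mathcal G$ on $n$ vertices with $\ell^L_{Q_{\mathcal G}}\le1/\kappa$. In particular, $\operatorname{err}(L)\ge1-2/\kappa$.*

**Proof.** Put $k=2\kappa$, $\gamma=1/(12k)$ and $t=(72k^2)^2$. Positive integers $d,h$ will be chosen at the end. By the pigeonhole principle there is a set $\Sigma\subseteq\{0,\dots,h-1\}^d$ of vectors of equal Euclidean length with $|\Sigma|\ge h^{d-2}/d$.

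Consider the points $\{1,\dots,k\}\times\mathbb Z_{kh}^d$. The blocks are the sets
$$b(x,s)=\{(i,x+is):1\le i\le k\},\qquad x\in\mathbb Z_{kh}^d,\ s\in\Sigma .$$
Each point lies in $|\Sigma|$ blocks. Two points lie in at most one block, because for $i<j$ the coordinates of $(j-i)s$ belong to $[0,kh)$.

Suppose that three points, with first coordinates $i<j<l$, lie pairwise in blocks. The directions of these blocks satisfy
$$(j-i)s+(l-j)s'=(l-i)s''$$
modulo $kh$. Both sides have coordinates in $[0,kh)$, so equality holds in $\mathbb Z^d$. Strict convexity of the Euclidean ball gives $s=s'=s''$. Hence the three points lie in one block.

Replace each point by $t$ vertices. To draw $T$, choose a uniform block, and then independently one uniform vertex for each of its points. The atoms are single vertices. Each $\sigma_b$ consists of independent uniform signs $\sigma_{b,u}$, one for every vertex $u$ of the block. For a link $\{u,v\}$ of that block, put $\chi_{\{u,v\}}=\sigma_{b,u}\sigma_{b,v}$.

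Conditions (T1) and (T2) hold. A link $f\ne\pi$ has a vertex outside $\pi$, so (T3) holds with $\mu=1/t$, and then $6k\sqrt\mu=\gamma$. For a link $\{u,v\}$ we have $Y_{uv}/Y_{uu}=Y_{uv}/Y_{vv}=1/(t|\Sigma|)$. Thus (T4) holds with $w=k^2/(2|\Sigma|^2)$.

Every $\mathcal G(\sigma)$ is triangle-free. Indeed, a triangle would lie in one block, and within a block all edges join opposite signs.

It remains to choose the parameters. Let $\Lambda=\sqrt{\ln n\ln k}$. For $K\ge15$ the hypothesis forces $\ln n\ge25\ln k$. Take
$$d=\big\lceil\sqrt{\ln n/\ln k}\,\big\rceil,\qquad h=\big\lfloor (n/(tk))^{1/d}/k\big\rfloor .$$
We have $tk\le k^{10}$ and $d\ln k\le2\Lambda$, so $h\ge1$. The construction uses $tk(kh)^d\le n$ vertices, and we leave the others isolated. Moreover,
$$|\Sigma|\ge\frac{h^d}{dh^2}\ge\frac{n}{tk\,(2k)^d\,d\,n^{2/d}}\ge n\exp(-O(\Lambda)),$$
with an absolute implied constant. Hence $\gamma^3/(8w)\ge n^2\exp(-O(\Lambda))$.

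For $K$ large enough, Theorem 1 applies and gives $\ell^L_{Q_{\mathcal G}}\le2/k=1/\kappa$. This value is less than $1$, so $\mathcal G$ has an edge, and $\ell_{Q_{\mathcal G}}=1/2$ by (3). □

Taking $\kappa=\lceil n^c\rceil$ with $c>0$ sufficiently small gives the following consequence.

**Corollary 1.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, every cut system of size at most $\exp(n^{2-\delta})$ satisfies $\ell^L_{Q_{\mathcal G}}\le n^{-c}$ for some triangle-free graph $\mathcal G$.*

### 4.2 Accuracy below 1/8

**Theorem 3.** *For every $0<\varepsilon<1/8$ there is $c>0$ such that $r(n,\varepsilon)\ge\exp(cn^2)$ for all large $n$.*

**Proof.** Fix $\gamma>0$ with $1/8-18\gamma>\varepsilon$. Fix $s$ so large that $\mu=2/\binom{2s}{s}$ satisfies $24\sqrt\mu\le\gamma$.

Consider the Kneser graph whose $v=\binom{3s}{s}$ vertices are the $s$-subsets of $\{1,\dots,3s\}$, two of them being adjacent when they are disjoint. It has no $K_4$, and its triangles are the partitions into three $s$-sets. Put $h=\lfloor n/(2v)\rfloor$. Take $h$ copies of this graph and $h$ further groups of $v$ vertices each.

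A block $b$ consists of one copy and one group. To draw $T$, choose a uniform block, a uniform triangle of its copy, and a uniform vertex of its group. The triangle and the vertex are the two atoms, so $k=4$. For a Kneser vertex $a$ and a group vertex $y$ of block $b$, put
$$\chi_{\{a,y\}}=\prod_{j\in\{1,\dots,3s\}\setminus a}\sigma_{b,y,j},$$
where the $\sigma_{b,y,j}$ are independent uniform signs. These are distinct nonconstant monomials, so (T2) holds.

Condition on the block and on one piece. Another link then has probability at most $1/v$, $3/v$ or $2/\binom{2s}{s}$, according as the piece is a triangle, a vertex or a link. Each of these is at most $\mu$. Also
$$Y_{aa}=\frac3{hv},\qquad Y_{yy}=\frac1{hv},\qquad Y_{ay}=\frac3{(hv)^2}.$$
Hence (T3) holds, and (T4) holds with $w=3/h^2$.

For a triangle $\{a,a',a''\}$, the product $\chi_{\{a,y\}}\chi_{\{a',y\}}\chi_{\{a'',y\}}$ equals $1$, because every factor occurs twice. So $y$ is never adjacent to the whole triangle. The group vertices are pairwise nonadjacent, and therefore $\omega(\mathcal G(\sigma))=3$ for all $\sigma$.

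If $\ln(2(r+n))\le\gamma^3h^2/24$, Theorem 1 and (3) give
$$\operatorname{err}(L)\ge\frac{1/3-1/4-12\gamma}{2/3}=\frac18-18\gamma>\varepsilon .$$
Since $\gamma$ and $v$ are fixed, the assertion follows. □

## 5 Bounds from linear cuts

### 5.1 Accuracy below 1/2

For linear cuts, scalar concentration gives a wider range. The graphs below are a variant of the matching construction used to count maximal triangle-free graphs; see [3].

**Theorem 4.** *Fix $\gamma\in(0,1)$, let $n$ be large, and put $h=\lfloor n/4\rfloor$. If $L$ consists of at most $\frac12\exp(\gamma^2h^2/8)$ linear cuts, then $\ell^L_{Q_{\mathcal G}}\le(1+\gamma)/4$ for some triangle-free graph $\mathcal G$. In particular, $\operatorname{err}(L)\ge(1-\gamma)/2$.*

**Proof.** By Lemma 1(b) we may strengthen every cut $C$ so that $c_{ij}^2\le c_{ii}c_{jj}$.

Take $h$ left pairs $\{(a,\pm1)\}$ and $h$ right pairs $\{(b,\pm1)\}$ of vertices. Let $T$ be the union of a uniform left pair and an independent uniform right pair. Let $Y=\mathbb E_T[e^T(e^T)^\top]$, with diagonal part $D$.

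For a uniform $h\times h$ sign matrix $\sigma$, obtain $Y(\sigma)$ by multiplying the entry of $Y$ between $(a,\alpha)$ and $(b,\beta)$ by $1-\alpha\beta\sigma_{ab}$. Let $\mathcal G$ be its off-diagonal support. Each side induces a matching, and each vertex has exactly one neighbour in every opposite pair. So $\mathcal G$ is triangle-free.

Put $Z=Y(\sigma)+\gamma D\in\mathcal N$. With probability tending to one, the spectral norm of $Y(\sigma)-Y$ is $2\|\sigma\|/h^2=O(h^{-3/2})$. The nonzero entries of $D$ equal $1/h$, so in that case $Z\in\mathcal P$.

For a cut $C$, let $\tau$ be its trace on the $4h$ vertices in use. Since $C\bullet Y\ge0$,
$$C\bullet Z\ge\frac{\gamma\tau}h+\sum_{a,b}\sigma_{ab}z_{ab},\qquad z_{ab}=-\frac2{h^2}\sum_{\alpha,\beta}\alpha\beta\,c_{(a,\alpha),(b,\beta)} .$$
Cauchy–Schwarz gives $\sum z_{ab}^2\le16h^{-4}(\tau/2)^2$. By Hoeffding's inequality, $C\bullet Z<0$ has probability at most $\exp(-\gamma^2h^2/8)$.

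Hence some $Z\in\mathcal P\cap\mathcal N$ satisfies all the cuts. It has $E\bullet Z=16+4\gamma$ and $Q_{\mathcal G}\bullet Z=4+4\gamma$, which proves the claim. □

### 5.2 Fewer cuts suffice for coarse accuracy

The next result shows that the loss in the exponent of Theorem 2 cannot be removed entirely.

We use the following consequence of the regularity lemma; see [13]. For every $\eta>0$ there is $K_\eta$ such that every triangle-free graph on $n$ vertices, after deletion of at most $\eta n^2$ edges, has a homomorphism to a triangle-free graph on $K_\eta$ vertices.

**Theorem 5.** *There is a system $L$ of $\exp(o(n^2))$ linear cuts such that $\ell^L_{Q_{\mathcal G}}\ge1/4$ for every triangle-free graph $\mathcal G$, and $\operatorname{err}(L)\le7/8$.*

**Proof.** Fix a small $\eta>0$. Let $B$ be any blow-up, on $\{1,\dots,n\}$, of a triangle-free graph on $K_\eta$ vertices. Let $F$ be any triangle-free graph with at most $\eta n^2$ edges. Let $\mathcal H(B,F)$ consist of $F$ and of those edges of $B$ whose ends have no common neighbour in $F$.

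Inside a clique of $\mathcal H(B,F)$, the edges of $F$ form a matching. A clique of five vertices would therefore contain a triangle of $B$. So the clique number is at most $4$, and we take all the cuts $3E-4A_{\mathcal H(B,F)}$.

The logarithm of their number is $O(\eta\ln(1/\eta))\,n^2+O_\eta(n)$. This is $o(n^2)$ if $\eta$ tends to zero slowly enough.

Every triangle-free $\mathcal G$ is contained in some $\mathcal H(B,F)$: take for $F$ the deleted edges, and for $B$ the blow-up defined by the homomorphism. Thus $A_{\mathcal G}\bullet X\le3/4$ for feasible $X$, which is the first claim.

For normalized $Q$, the pairs with $q_{ij}<-1/2$ form a triangle-free graph $\mathcal G$. Otherwise $Q$ would be negative on the incidence vector of a triangle. Since $Q\ge-\frac12(E+A_{\mathcal G})$, we get $Q\bullet X\ge-7/8$. □

### 5.3 Infinite families of cuts

Many separation routines search over continuous families. For $\mathcal F\subseteq\mathcal C$, let $\ell_Q^{\mathcal F}$ denote the bound (2) with all the linear cuts in $\mathcal F$.

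**Theorem 6.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Let $\mathcal F$ consist of the copositive matrices in the ranges of $M$ polynomial maps $\mathbb R^p\to\mathcal M$ of degree at most $d$, where $M,p,d\ge1$ and*
$$\ln M+p\ln(dn)\le n^{2-\delta}.$$
*Then $\ell^{\mathcal F}_{Q_{\mathcal G}}\le n^{-c}$ for some triangle-free graph $\mathcal G$.*

**Proof.** A copositive matrix of trace zero is nonnegative, so its cut is redundant. For every other $C\in\mathcal F$, put $\hat C=C/\operatorname{trace}C$. Let $\eta=n^{-2}$, and let $L$ consist of the rounded matrices $\hat C^\eta$ of Section 2.

For one polynomial map $z\mapsto C(z)$, the rounded matrix is determined by the signs of the polynomials
$$c_{ij}(z)-l\eta\operatorname{trace}C(z),\qquad l\in\mathbb Z,\ |l|\le n^2 .$$
There are at most $3n^4$ of them. Any $s$ polynomials of degree at most $d$ in $p$ variables have at most $(50ds)^p$ sign patterns [19, Section 6.2]. So $L$ has size at most $M(150dn^4)^p\le\exp(n^{2-\delta/2})$.

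If $X$ is feasible for $L$, then (4) gives $\hat C\bullet(X+\eta I)\ge0$ for each such $C$. Hence $\ell^{\mathcal F}_{Q_{\mathcal G}}\le\ell^L_{Q_{\mathcal G}}+1/n$ for every graph $\mathcal G$. Now apply Corollary 1. □

**Remark 1.** After decreasing $\delta$ to absorb logarithms, Theorem 6 covers the union of the following families:

- all copositive matrices that are the sum of a symmetric matrix of rank at most $n^{1-\delta}$ and one with at most $n^{2-\delta}$ nonzero entries;
- all permutations and nonnegative diagonal scalings of any $\exp(n^{2-\delta})$ prescribed copositive matrices.

The first family already enforces complete positivity of every principal submatrix of order at most $n^{1-\delta}$.

## 6 The bound from all triangle-free cuts

Let $L_\triangle$ consist of the cuts $E-2A_{\mathcal H}$ for all triangle-free graphs $\mathcal H$ on $n$ vertices. The convex/edge-optimal decomposition bound of [9] uses one of these cuts.

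**Theorem 7.** *For every $n$ we have $\operatorname{err}(L_\triangle)\le9/16$. Moreover, $\operatorname{err}(L_\triangle)\to9/16$ as $n\to\infty$.*

**Proof of the upper bound.** Let $Q$ be normalized and let $s\in[0,1/2]$, so that $2s^2-1\le-s$. For $\sigma\in\{-1,1\}^n$, let $\mathcal H(s,\sigma)$ contain the pair $\{i,j\}$ if
$$q_{ij}<2s^2-1,\qquad\text{or if}\qquad q_{ij}<-s\ \text{ and }\ \sigma_i\ne\sigma_j .$$
Suppose that $\{i,j,l\}$ is a triangle. Two of its vertices have the same sign, say $i$ and $j$. Then $x=e^i+e^j+2se^l$ satisfies
$$x^\top Qx<2+4s^2+2(2s^2-1)-8s^2=0,$$
contrary to copositivity. So $\mathcal H(s,\sigma)$ is triangle-free.

Let $G_s$ be the average over $\sigma$ of $E-2A_{\mathcal H(s,\sigma)}$. Its entry at $(i,j)$ is $-1$ if $q_{ij}<2s^2-1$, is $1$ if $q_{ij}\ge-s$, and is $0$ otherwise. Put
$$G=\int_0^{1/2}G_s\,ds+\frac1{16}G_{1/2}.$$
Its entries are as follows.

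- If $q_{ij}\ge0$, then $g_{ij}=9/16$.
- If $-1/2\le q_{ij}<0$, then $g_{ij}=q_{ij}+9/16$.
- If $q_{ij}=2z^2-1$ with $0\le z<1/2$, then $g_{ij}=z-9/16=q_{ij}+9/16-2(z-1/4)^2$.

Thus $G\le Q+\frac9{16}E$. Every feasible $X$ satisfies $G\bullet X\ge0$, and so $Q\bullet X\ge-9/16$.

**Proof of the lower bound.** We use a two-colour version of the fact that triangle-free subgraphs of suitable random graphs contain at most about half of the edges [14].

Give each pair, independently, colour 1 with probability $p_1=n^{-0.52}$, colour 2 with probability $p_2=n^{-0.45}$, and no colour otherwise. Let $A_c$ and $N_c(z)$ denote the adjacency matrix and the neighbourhoods in colour $c$. Put $\nu=n^2p_1p_2^2=n^{0.58}$.

Call an edge *spoiled* if it lies in a coloured $K_4$, lies in a triangle with colours $1,1,1$, or is the colour-2 edge of a triangle with colours $1,1,2$. With probability tending to one, the following properties hold, with uniform error terms.

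(i) All degrees in colour $c$ are $(1+o(1))np_c$, and $\|A_c-p_cE\|=o(np_c)$.

(ii) Let $(c_1,c_2,c_3)$ be a permutation of $(1,2,2)$, and let $U\subseteq N_{c_1}(z)$ and $V\subseteq N_{c_2}(z)$ for a vertex $z$. Then $U\times V$ contains $p_{c_3}|U||V|+o(\nu)$ ordered pairs of colour $c_3$.

(iii) Only a fraction $o(1)$ of the edges of each colour is spoiled.

Property (i) is standard. For (ii), condition on the colours at $z$, with degrees as in (i). The count is then a sum of independent variables in $[0,2]$, with mean $p_{c_3}|U||V|+o(\nu)=O(\nu)$. A deviation of $\nu/\ln n$ has probability $\exp(-\Omega(\nu/\ln^2n))$, and there are only $\exp(O(n^{0.55}))$ choices of $z,U,V$.

For (iii), the expected numbers of the three configurations are $O(n^{1.3})$, $O(n^{1.44})$ and $O(n^{1.51})$. The two colours have $\Theta(n^{1.48})$ and $\Theta(n^{1.55})$ edges, so Markov's inequality applies.

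Fix a colouring with these properties. Let $q_{ij}=-7/8$ on unspoiled edges of colour 1, and $q_{ij}=-1/4$ on unspoiled edges of colour 2. Let all other entries be $1$, so that $u_Q=1$.

A clique of unspoiled edges has at most three vertices, and its triangles have colours $2,2,2$ or $1,2,2$. The corresponding principal submatrices are positive semidefinite. In the last case the submatrix is the Gram matrix of $(1,0)$ and $(-1/4,\pm\sqrt{15}/4)$. Lemma 1(a) gives $\ell_Q\ge0$.

Put $X_0=(A_1/p_1+A_2/p_2)/(2n^2)$. By (i) and (iii),
$$E\bullet X_0=1+o(1),\qquad Q\bullet X_0=-\tfrac9{16}+o(1),\qquad X_0\succeq-o(1/n)\,I. \tag{10}$$
We claim that, uniformly over triangle-free $\mathcal H$,
$$A_{\mathcal H}\bullet X_0\le\tfrac12+o(1). \tag{11}$$

Let $t_unp_1$ and $s_unp_2$ be the numbers of edges of $\mathcal H$ at $u$ of colours 1 and 2. Then $A_{\mathcal H}\bullet X_0=\sum_u(s_u+t_u)/(2n)$.

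Fix $\eta>0$. Consider the ordered triples $(u,v,z)$ in which $uv$ has colour 1, both $uz$ and $vz$ have colour 2, and $uz\in\mathcal H$. Give such a triple the weight $1/(s_u+\eta)$. Let $W_1$ be the total weight of those with $vz\in\mathcal H$, and $W_2$ the total weight of those with $uv\notin\mathcal H$. Since $\mathcal H$ is triangle-free, $W_1\le W_2$.

Applying (ii) at each $u$ gives
$$W_2/\nu\le\sum_u(1-t_u)+o(n).$$
Applying (ii) at each $z$, to the level sets of the bounded weight $1/(s_u+\eta)$, gives
$$W_1/\nu=\frac1{np_2}\sum_{(u,z)}\Big(\frac{s_z+\eta}{s_u+\eta}-\frac{\eta}{s_u+\eta}\Big)+o(n).$$
Here $(u,z)$ runs over both orientations of the colour-2 edges of $\mathcal H$. For the two orientations of an edge, the first fractions are reciprocal, so they add up to at least $2$. The second fractions sum to at most $\eta n^2p_2$.

Hence $W_1/\nu\ge\sum_us_u-\eta n-o(n)$. It follows that $\sum_u(s_u+t_u)\le(1+\eta+o(1))n$. Since $\eta$ is arbitrary, (11) holds.

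By (10) and (11), for fixed $\gamma>0$ and large $n$, the matrix $X_0+\gamma I/n$ is doubly nonnegative and satisfies all triangle-free cuts. After normalization its value is $(-9/16+\gamma)/(1+\gamma)+o(1)$. Since $0\le\ell_Q<u_Q=1$, letting $\gamma\to0$ completes the proof. □

**Remark 2.** The first half of the proof gives a rule for choosing cuts. Threshold graphs of the normalized objective, thinned by bipartitions, already attain the asymptotic worst-case accuracy of the whole triangle-free family. This accuracy is still worse than the error $1/2$ of the linear bound of [7] with $O(n^3)$ auxiliary variables.

## 7 Relations between size and accuracy

**Theorem 8.** *For every fixed $0<\varepsilon<1$, as $n\to\infty$,*
$$n^2\exp\big(-O(\sqrt{\ln n})\big)\le\ln r(n,\varepsilon)\le\ln m(n,\varepsilon)\le O(n^2).$$
*More precisely, the following estimates hold, with constants depending on $\varepsilon$.*

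| Relative error | Semidefinite cuts: $\ln r(n,\varepsilon)$ | Linear cuts: $\ln m(n,\varepsilon)$ |
|---|---|---|
| $0<\varepsilon<1/8$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $1/8\le\varepsilon<1/2$ | $n^{2-o(1)}$ | $\Theta(n^2)$ |
| $1/2\le\varepsilon<7/8$ | $n^{2-o(1)}$ | $n^{2-o(1)}$ |
| $7/8\le\varepsilon<1$ | $n^{2-o(1)}$ and $o(n^2)$ | $n^{2-o(1)}$ and $o(n^2)$ |

**Proof.** The general lower bound is Theorem 2 with a fixed $\kappa>2/(1-\varepsilon)$. The general upper bound is Proposition 1. The refinements are Theorems 3, 4 and 5. □

The exact error levels at which the order $n^2$ ceases to be necessary remain open. The level lies in $[1/8,7/8]$ for semidefinite cuts and in $[1/2,7/8]$ for linear cuts.

## 8 Bounding the clique number

Every cut system defines an upper bound $\bar\theta^L(\mathcal G)=1/\ell^L_{Q_{\mathcal G}}$ on $\omega(\mathcal G)$. Without cuts this is Schrijver's number [24]; see [9, Section 9]. The improvements proposed in [9] are of this form.

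Alon [1] showed that Lovász's bound can be polynomially large on triangle-free graphs. Such a gap survives every cut system of size at most $\exp(n^{2-\delta})$, although on each such graph a single suitable cut is exact.

**Theorem 9.** *(a) For every $\delta\in(0,1)$ there is $c>0$ such that, for large $n$, every cut system $L$ of size at most $\exp(n^{2-\delta})$ admits a graph $\mathcal G$ on $n$ vertices with $\omega(\mathcal G)=2$ and $\bar\theta^L(\mathcal G)\ge n^c$.*

*(b) Fix $\beta\ge2$. Let $m_\beta(n)$ be the least number of linear cuts that guarantees $\bar\theta^L(\mathcal G)\le\beta$ for all triangle-free graphs on $n$ vertices. If $\beta<4$, then $\ln m_\beta(n)=\Theta(n^2)$. If $\beta\ge4$, then $\ln m_\beta(n)$ is both $n^{2-o(1)}$ and $o(n^2)$.*

**Proof.** Part (a) restates Corollary 1. For (b), the system $L_\triangle$ has at most $2^{n(n-1)/2}$ cuts and guarantees the value $2$. If $\beta<4$, the matching lower bound is Theorem 4 with $4/(1+\gamma)>\beta$. If $\beta\ge4$, apply Theorem 5, and Theorem 2 with $\kappa>\beta$. □

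## References

[1] Alon, N. (1994), "Explicit Ramsey graphs and orthonormal labelings," *Electronic J. Combin.* **1**, R12.

[2] Aubrun, G., and S. Szarek (2017), "Dvoretzky's theorem and the complexity of entanglement detection," *Discrete Analysis*; arXiv:1510.00578.

[3] Balogh, J., and Š. Petříčková (2014), "The number of the maximal triangle-free graphs," *Bull. London Math. Soc.* **46**, 1003–1006.

[4] Behrend, F. A. (1946), "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA* **32**, 331–332.

[5] Berman, A., M. Dür, N. Shaked-Monderer, and J. Witzel (2016), "Cutting planes for semidefinite relaxations based on triangle-free subgraphs," *Optimization Letters* **10**, 433–446.

[6] Bodirsky, M., M. Kummer, and A. Thom (2022), "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[7] Bomze, I. M., and E. de Klerk (2002), "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *Journal of Global Optimization* **24**, 163–185.

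[8] Bomze, I. M., F. Frommlet, and M. Locatelli (2010), "Copositivity cuts for improving SDP bounds on the clique number," *Mathematical Programming* **124**, 13–32.

[9] Bomze, I. M., M. Locatelli, and F. Tardella (2005), "Efficient and cheap bounds for (standard) quadratic optimization," Technical Report 10-05, DIS, Università di Roma "La Sapienza".

[10] Braun, G., S. Fiorini, S. Pokutta, and D. Steurer (2015), "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.* **40**, 756–772.

[11] Dong, H., and K. Anstreicher (2013), "Separating doubly nonnegative and completely positive matrices," *Mathematical Programming* **137**, 131–153.

[12] Efron, B., and C. Stein (1981), "The jackknife estimate of variance," *Annals of Statistics* **9**, 586–596.

[13] Fox, J., and Y. Zhao (2022), "Removal lemmas and approximate homomorphisms," *Combin. Probab. Comput.* **31**, 721–736.

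[14] Frankl, P., and V. Rödl (1986), "Large triangle-free subgraphs in graphs without $K_4$," *Graphs and Combinatorics* **2**, 135–144.

[15] Halldórsson, M. M., X. Sun, M. Szegedy, and C. Wang (2012), "Streaming and communication complexity of clique approximation," in: *Proc. ICALP 2012*.

[16] Hoffman, A. J., and F. Pereira (1973), "On copositive matrices with $-1,0,1$ entries," *J. Combin. Theory Ser. A* **14**, 302–309.

[17] Kothari, P. K., and A. D. Lin (2026), "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

[18] Lee, J. R., P. Raghavendra, and D. Steurer (2015), "Lower bounds on the size of semidefinite programming relaxations," in: *Proc. STOC 2015*; arXiv:1411.6317.

[19] Matoušek, J. (2002), *Lectures on Discrete Geometry*, Springer, New York.

[20] Motzkin, T. S., and E. G. Straus (1965), "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.* **17**, 533–540.

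[21] Pelleriti, N., and S. Pokutta (2026), "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

[22] Raghavendra, P., N. Ryder, N. Srivastava, and B. Weitz (2019), "Exponential lower bounds on spectrahedral representations of hyperbolicity cones," in: *Proc. SODA 2019*; arXiv:1711.11497.

[23] Ruzsa, I. Z., and E. Szemerédi (1978), "Triple systems with no six points carrying three triangles," in: *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai **18**, 939–945.

[24] Schrijver, A. (1979), "A comparison of the Delsarte and Lovász bounds," *IEEE Trans. Inform. Theory* **25**, 425–429.
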